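# Exact second order optimality conditions for bilevel set optimization problems under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We derive second order conditions for the optimistic bilevel problem with inclusion constraints studied by Dempe and Gadhi. The value function term of their Lagrangian is replaced by weighted finite differences of the lower level objective. Assuming that the data are smooth along a subspace which leaves the lower level constraints locally invariant, we obtain a sufficient condition for quadratic growth. Under an error bound, this condition is also necessary and gives the best growth constant. The hypotheses allow a nonconvex lower level problem with an arbitrary compact solution set. They require neither partial calmness nor a lower level second order condition. For a unique interior lower level minimizer with a positive definite leading form of degree at least four, we evaluate the condition explicitly under nondegeneracy assumptions. In a polynomial example the optimality threshold is $1/20$, whereas second order contingent sets detect no descent below $1/4$.

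**Keywords** Bilevel optimization · Second order optimality conditions · Quadratic growth · Set valued mappings · Support function · Error bound

**Mathematics Subject Classification** 90C46 · 90C30 · 49J52 · 49J53

## 1 Introduction

Optimality conditions for bilevel programs with a nonconvex lower level are usually based on the optimal value function. The resulting constraint violates the standard constraint qualifications, which led Ye and Zhu [17] to introduce partial calmness. The combined programs of [18,12] weaken this assumption by adding first and second order lower level conditions as constraints.

Second order conditions for inclusion constraints were obtained by means of support functions in [7,1]. Dempe and Gadhi [6] carried this approach over to bilevel problems, and Dardour et al. [5] used approximations for variational inequality constraints. Mehlitz and Zemkoho [13] gave sufficient conditions involving second order derivatives of the value function. Liu, Xu and Zhang [11] proved no-gap conditions for bi-local solutions, assuming the Mangasarian–Fromovitz, constant rank and strong second order conditions at the lower level. Benko et al. [2] treated generalized equation constraints, which cover lower levels that are equivalent to their first order conditions.

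We consider the problem of [6],

$$
(P):\quad \text{Minimize } f(x,y)\quad\text{subject to}\quad 0\in F(x,y),\ \ y\in S(x),
$$

in which $S(x)$ is the set of global solutions of

$$
\underset{y}{\text{Minimize}}\ g(x,y)\quad\text{subject to}\quad 0\in G(x,y).
$$

Here $u=(x,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}=\mathbb R^n$, the functions $f,g$ are real valued, and $F,G$ are set valued mappings into Euclidean spaces. We denote the feasible set of $(P)$ by $C$ and the lower level optimal value by $V(x)$. *Quadratic growth* holds at $\bar u\in C$ if there is $c>0$ with $f(u)\ge f(\bar u)+c\|u-\bar u\|^2$ for all $u\in C$ near $\bar u$.

The necessary condition [6, Theorem 3.6] tests a Lagrangian along feasible parabolas, which are not described by the data. The sufficient condition [6, Theorem 4.2] needs a stationary Lagrangian for the value function reformulation, which often does not exist. We close the gap between the two under additional hypotheses.

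* Under the smoothness hypotheses $(H_1)$–$(H_3)$ and the error bound $(R)$ of Sect. 3, a Lagrangian expression $\Theta(d)$ *equals* the lower second order derivative of $f$ on $C$ (Theorem 3.4). It is nonnegative at local solutions, and its positivity characterizes quadratic growth (Theorem 4.1). Sufficiency does not need $(R)$. The set $S(\bar x)$ may be any compact set, and its points may be degenerate of infinite order.
* For a unique, interior, degenerate lower level minimizer satisfying $(A_1)$–$(A_4)$ of Sect. 5, we compute $\Theta$ from finitely many derivatives (Theorem 5.1).
* Under our hypotheses, neither the Taylor series of the data (Example 4.3) nor the behavior of $f$ along feasible parabolas (Example 5.2) suffices to decide optimality.

The last point separates our results from the theory of the envelope effect [10,3,14], which closes the gap under second order or parabolic regularity.

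Several ingredients are known. Exact formulas for lower second order derivatives of convex composite functions go back to Ioffe [9], and our use of approximate multipliers is in the spirit of that work. Replacing $V$ by values at competing points is the semi-infinite view of bilevel programming, see e.g. [15]. We also use Clarke's exact penalization argument [4]. Our contribution is a Lagrangian, with a suitable measure of the size of its multipliers, for which these tools give exact conditions for $(P)$, together with their explicit evaluation. Our hypotheses are stronger than those of [6]. Our results also do not contain those of [2,11], which admit linearly dependent lower level constraint gradients.

Section 2 collects the tools. Necessary and sufficient conditions are proved in Sects. 3 and 4, and Sect. 5 contains the explicit formula.

## 2 Preliminaries

As in [6], the support function of $F$ is

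$$
C_F(\mu,u):=\inf_{w\in F(u)}\langle\mu,w\rangle .
$$

If $F(u)\neq\emptyset$, it is concave and positively homogeneous in $\mu$ on the convex cone $\Lambda(u):=\{\mu: C_F(\mu,u)>-\infty\}$. If $F(u)$ is also closed and convex, then $0\in F(u)$ if and only if $C_F(\mu,u)\le0$ for all $\mu\in\Lambda(u)$.

Fix $\bar u=(\bar x,\bar y)\in C$, let $f$ be Lipschitz near $\bar u$, and let $K(C,\bar u)$ be the contingent cone. Put

$$
f''_C(d):=\liminf_{\substack{t\searrow0,\ v\to d\\ \bar u+tv\in C}}\frac{f(\bar u+tv)-f(\bar u)}{t^2}.
$$

A lower limit without admissible sequences is $+\infty$. Up to the factor $2$, this is the second subderivative of the essential objective [16, Chap. 13]. It is lower semicontinuous, and it equals $+\infty$ outside the critical cone

$$
D:=\Big\{d\in K(C,\bar u):\ \liminf_{t\searrow0}t^{-1}\big(f(\bar u+td)-f(\bar u)\big)\le0\Big\}.
$$

Compactness of the unit sphere gives

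$$
\liminf_{u\to\bar u,\ u\in C\setminus\{\bar u\}}\frac{f(u)-f(\bar u)}{\|u-\bar u\|^2}=\min_{\|d\|=1}f''_C(d). \tag{2.1}
$$

**Definition 2.1** Let $\Pi\subset\mathbb R^n$ be a subspace and let $U$ be open and convex. The sets $(u+\Pi)\cap U$ are the *slices* of $U$. A function $\varphi$ is *$\lambda$-smooth* on a slice if it is differentiable there and its gradient $\nabla_\Pi\varphi\in\Pi$ is $\lambda$-Lipschitz. It is *$\lambda$-smooth along $\Pi$* if this holds on every slice.

**Lemma 2.2** (Fan [8]) *Let $\mathcal M$ be a nonempty convex subset of a vector space, and let $B\subset\mathbb R^n$ be nonempty, convex and compact. If $\Phi:\mathcal M\times B\to\mathbb R$ is concave in the first variable, and convex and continuous in the second, then $\min_B\sup_{\mathcal M}\Phi=\sup_{\mathcal M}\min_B\Phi$.*

**Proposition 2.3** *Let $\varphi(m,\cdot)$ be $\lambda$-smooth on the slice through $u$ for every $m\in\mathcal M$, and let $\varphi$ be concave in $m$. If $B:=\{p\in\Pi:\|p\|\le s\}$ satisfies $u+B\subset U$, then*

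$$
\inf_{p\in B}\sup_{m\in\mathcal M}\varphi(m,u+p)\le\sup_{m\in\mathcal M}\big[\varphi(m,u)-s\|\nabla_\Pi\varphi(m,u)\|\big]+\lambda s^2,
$$

*and the infimum is attained.*

*Proof* The function $\Phi(m,p):=\varphi(m,u+p)+\frac\lambda2\|p\|^2$ is convex in $p$, and

$$
\varphi(m,u+p)\le\Phi(m,p)\le\varphi(m,u)+\langle\nabla_\Pi\varphi(m,u),p\rangle+\lambda s^2 .
$$

Now apply Lemma 2.2. The infimum is attained because a supremum of continuous functions is lower semicontinuous. □

## 3 Second order necessary optimality conditions

Let $\Gamma:=\{u:0\in G(u)\}$. Fix a subspace $\Pi\subset\mathbb R^n$, an open ball $X$ around $\bar x$, and numbers $\lambda>0$ and $\delta\in(0,\frac12]$. Put

$$
U:=X\times\{y:\|y-\bar y\|<3\delta\},\qquad U_0:=X\times\{y:\|y-\bar y\|<\delta\}.
$$

We use the following hypotheses.

$(H_1)$: On $U$, the function $f$ is $\lambda$-Lipschitz, $F$ has nonempty closed convex values, and $\Lambda(\cdot)$ is constant on slices. On the slice through any $u\in U$, the functions $f$ and $C_F(\mu,\cdot)$, for $\mu\in\Lambda(u)$ with $\|\mu\|\le1$, are $\lambda$-smooth.

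$(H_2)$: There is a set $\Gamma_0$ with $\Gamma_0+\Pi=\Gamma_0$ and $\operatorname{gph}S\cap U\subset\Gamma_0\cap U\subset\Gamma$. On $U$ we have $g=g^1+g^2$, where $g^1$ has Lipschitz third derivatives and $g^2$ is constant on slices.

$(H_3)$: There is a possibly empty family $V_j:X\to\mathbb R$, $j\in J$, whose members are $\lambda$-smooth along $\Pi$ as functions of $u$, such that for all $x\in X$

$$
V(x)=\min\Big\{\inf_{j\in J}V_j(x),\ \inf\{g(x,z):(x,z)\in\Gamma_0,\ \|z-\bar y\|\le\delta\}\Big\}.
$$

The functions $V_j$ represent the follower's alternatives far from $\bar y$. No differentiability is required transversally to $\Pi$.

The results below are more informative when $\Pi$ is larger. With $\Pi=\{0\}$, the hypotheses hold whenever $f$ is Lipschitz, $F$ has nonempty closed convex values and $V$ is finite, but Theorem 3.4 then reduces to exact penalization. With $\Gamma_0=\bar u+\Pi$, it becomes a pure multiplier rule.

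**Proposition 3.1** *Let $g$ be of class $C^4$. For sufficiently small $\delta$ and $X$, and sufficiently large $\lambda$, the following statements hold.*

(1) *Let $\Gamma=\mathbb R^{n_1}\times Y$ with $Y$ compact. Then $(H_2)$ and $(H_3)$ hold with $\Gamma_0=\Gamma$, $\Pi=\mathbb R^{n_1}\times\{0\}$ and the family $V_z:=g(\cdot,z)$, where $z\in Y$ and $\|z-\bar y\|>\delta$. If $\bar y\in\operatorname{int}Y$, one may take $\Gamma_0=\Pi=\mathbb R^n$. If $S(\bar x)=\{\bar y\}$, one may take $J=\emptyset$.*

(2) *Let $\Gamma$ be given by finitely many $C^4$ inequalities $G_i(x,y)\le0$. Suppose that the lower level feasible sets are uniformly bounded near $\bar x$, and that the active gradients $\nabla_yG_i$ are linearly independent at every point of $S(\bar x)$. Then $(H_2)$ and $(H_3)$ hold after a local $C^4$ change of the follower's variable, depending on $x$. The set $\Gamma_0$ is the sum of $\bar u+\Pi$ and an orthant, whose dimension is the number of active constraints with zero multiplier at $\bar y$. In particular, strict complementarity at $\bar y$ gives $\Gamma_0=\bar u+\Pi$.*

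*Proof* In both cases, $S$ has nonempty values near $\bar x$ and is upper semicontinuous at $\bar x$. Statement (1) follows directly.

For (2), let $I$ be the active set at $\bar u$, and let $I_+\subset I$ consist of the indices with positive multiplier. Complete $b:=G_I(x,y)$ by suitable components $a$ of $y$ to local coordinates $(a,b)$. Lower level solutions near $\bar u$ satisfy the Karush–Kuhn–Tucker conditions with nearby multipliers, so $b_{I_+}=0$ at these points. Hence $(H_2)$ holds with $\Pi=\{b=0\}$ and $\Gamma_0=\{b\le0,\ b_{I_+}=0\}$.

At any other point $z\in S(\bar x)$, the same construction gives a $C^4$ map $\zeta(x,a',b')$. As $(a',b')$ ranges over the part $b'\le0$ of a small compact box, its values are feasible and cover all feasible points in a neighborhood of $(\bar x,z)$. Finitely many such neighborhoods cover $(\{\bar x\}\times S(\bar x))\setminus U_0$. Take for the $V_j$ all the functions $g(\cdot,\zeta(\cdot,a',b'))$ so obtained. After shrinking $X$, upper semicontinuity of $S$ gives $(H_3)$. □

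For the rest of this section, assume $(H_1)$–$(H_3)$. For $u=(x,y)\in\Gamma_0\cap U_0$, let

$$
E(u):=\{e\in\mathbb R^{n_2}:\ 0<\|e\|\le2\delta,\ (x,y+e)\in\Gamma_0\}.
$$

A *multiplier* is a triple $m=(\mu,\gamma,\nu)$, where $\mu\in\Lambda(u)$, and $(\gamma_e)_{e\in E(u)}$ and $(\nu_j)_{j\in J}$ are nonnegative families with finite support. The multipliers form a convex cone $\mathcal M(u)$, which is constant on slices. Define

$$
\ell(m,u):=C_F(\mu,u)+\sum_e\gamma_e\big[g(x,y)-g(x,y+e)\big]+\sum_j\nu_j\big[g(x,y)-V_j(x)\big],
$$

$$
L(m,u):=f(u)+\ell(m,u),
$$

and measure the size of $m$ by the sublinear function

$$
|m|:=\max\Big\{\|\mu\|,\ \Big\|\sum_e\gamma_ee\Big\|,\ \sum_e\gamma_e\|e\|^2,\ \sum_j\nu_j\Big\}.
$$

A bound on $|m|$ does not bound the total weight $\sum_e\gamma_e$. As $e\to0$, one displacement with weight $\|e\|^{-1}$ produces a first derivative of $g$, and a pair $\pm e$ with weights $\|e\|^{-2}$ produces a second derivative. These limits correspond to the constraints added in [18,12]. Displacements of intermediate length carry further information, which is needed for exactness. Finally, put

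$$
\rho(u):=\sup\{\ell(m,u):m\in\mathcal M(u),\ |m|\le1\}\in[0,+\infty].
$$

**Lemma 3.2** *After enlarging $\lambda$, the function $\ell(m,\cdot)$ is $\lambda|m|$-smooth on the slice of $U_0$ through $u$, for all $u\in\Gamma_0\cap U_0$ and $m\in\mathcal M(u)$. Moreover,*

$$
C\cap U_0=\{u\in\Gamma_0\cap U_0:\rho(u)=0\}.
$$

*Proof* The terms involving $g^2$ are constant on slices. By Taylor's formula,

$$
\sum_e\gamma_e\big[g^1(x,y+e)-g^1(x,y)\big]=\Big\langle\nabla_yg^1(u),\sum_e\gamma_ee\Big\rangle+\sum_e\gamma_e\int_0^1(1-s)\nabla^2_{yy}g^1(x,y+se)(e,e)\,ds .
$$

Both $\nabla_yg^1$ and $\nabla^2_{yy}g^1$ have Lipschitz derivatives. Together with $(H_1)$ and $(H_3)$, this proves the first assertion.

If $u\in C\cap U_0$, then $u\in\Gamma_0$ and every term of $\ell(m,u)$ is nonpositive. Conversely, let $u\in\Gamma_0\cap U_0$ and $\rho(u)=0$. Multipliers with a single nonzero entry show that $0\in F(u)$, that $g(u)\le V_j(x)$ for all $j$, and that $g(u)\le g(x,y+e)$ for all $e\in E(u)$. Thus $g(u)\le V(x)$ by $(H_3)$. Since $u\in\Gamma$, we get $u\in C$. □

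Our regularity condition is the following error bound.

$(R)$: There is $\kappa>0$ such that $\operatorname{dist}(u,C)\le\kappa\rho(u)$ for all $u\in\Gamma_0$ near $\bar u$.

In the next statement, absence of upper level constraints means that $F(u)$ is the whole space, so that $\mu=0$.

**Proposition 3.3** *Each of the following conditions implies $(R)$.*

(1) *There is $\sigma>0$ such that $\|\nabla_\Pi\ell(m,u)\|\ge\sigma|m|$ whenever $u\in\Gamma_0$ is near $\bar u$, $m\in\mathcal M(u)$ and $\ell(m,u)>0$.*

(2) *There are no upper level constraints. For some $\alpha>0$, every $u\in\Gamma_0$ near $\bar u$ admits $z\in S(x)$ with $\|z-y\|\le2\delta$ and $g(u)-V(x)\ge\alpha\|z-y\|^2$.*

(3) *There are no upper level constraints, the setting is that of Proposition 3.1(1), and*

$$
x=(x_0,x',x''),\qquad g(x,z)=g^0(x'',z)+\langle x',z\rangle+x_0\|z\|^2 .
$$

*Proof* (1) Fix a small $\rho_0\in(0,\sigma^2/(2\lambda)]$. Let $u\in\Gamma_0$ be near $\bar u$ with $\rho(u)\le\rho_0$, and put $s:=\rho(u)/\sigma$. Since $\ell(m,u)\le\rho(u)|m|$, we have $\ell(m,u)\le s\|\nabla_\Pi\ell(m,u)\|$ for all $m$. Proposition 2.3 yields $u^1\in u+\Pi$ with

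$$
\|u^1-u\|\le\rho(u)/\sigma,\qquad\rho(u^1)\le\lambda s^2\le\rho(u)/2 .
$$

We repeat this step. All iterates stay within $2\rho(u)/\sigma$ of $u$, and they converge. Since $\rho$ is lower semicontinuous on slices, it vanishes at the limit. Hence $\operatorname{dist}(u,C)\le2\rho(u)/\sigma$. If instead $\rho(u)>\rho_0\ge\|u-\bar u\|$, then $\operatorname{dist}(u,C)\le\rho(u)$.

(2) We may assume $e:=z-y\ne0$. Then $e\in E(u)$, and the single weight $\gamma_e=1/\|e\|$ defines a multiplier of size one. Therefore $\rho(u)\ge\alpha\|e\|\ge\alpha\operatorname{dist}(u,C)$.

(3) Put

$$
w:=\sum_e\gamma_ee+\sum_z\nu_z(z-y),\qquad s:=\sum_e\gamma_e\|e\|^2+\sum_z\nu_z\|z-y\|^2 .
$$

Then $\nabla_{x'}\ell=-w$ and $\partial_{x_0}\ell=-s-2\langle y,w\rangle$. If $\|y-\bar y\|\le\delta/2$, then $\sum_z\nu_z\le4s/\delta^2$ and $\|\sum_e\gamma_ee\|\le\|w\|+2s/\delta$. Thus (1) holds. □

In case (3) the smooth function $g^0$ is arbitrary. Hence $(R)$ restricts neither the shape of the compact set $S(\bar x)$ nor the degeneracy of its points.

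For $M\ge1$, $t>0$ and $u\in\Gamma_0\cap U_0$, set

$$
\Theta_M(t,u):=\frac1{t^2}\sup_{m\in\mathcal M(u),\ |m|\le M}\Big[L(m,u)-f(\bar u)-\frac tM\|\nabla_\Pi L(m,u)\|\Big].
$$

This quantity is nondecreasing in $M$, so we can define

$$
\Theta(d):=\lim_{M\to\infty}\ \liminf_{\substack{t\searrow0,\ v\to d\\ v-d\perp\Pi,\ \ \bar u+tv\in\Gamma_0}}\Theta_M(t,\bar u+tv).
$$

The set $C$ and its tangent sets do not occur in this expression. If $\Gamma_0=\bar u+\Pi$ and $d\in\Pi$, then $v=d$, and only the ray $\bar u+td$ is tested. In the setting of Proposition 3.1(2), only the slacks of the active constraints with zero multiplier are varied.

**Theorem 3.4** *Assume $(H_1)$–$(H_3)$. Then $\Theta(d)\le f''_C(d)$ for all $d\in\mathbb R^n$. If $(R)$ holds, then*

$$
\Theta(d)=f''_C(d)\qquad\text{for all }d\in\mathbb R^n .
$$

*In particular, if $\bar u$ is a local optimal solution of $(P)$ satisfying $(R)$, then $\Theta(d)\ge0$ for all $d$.*

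*Proof* Let $u_i=\bar u+t_iv_i\in C$ with $t_i\searrow0$ and $v_i\to d$. Let $p_i$ be the orthogonal projection of $v_i-d$ onto $\Pi$, and put $u_i':=u_i-t_ip_i$. Then $p_i\to0$, and the points $u_i'\in\Gamma_0$ are admissible in the definition of $\Theta(d)$. For $|m|\le M$, Lemma 3.2 gives

$$
f(u_i)\ge L(m,u_i)\ge L(m,u_i')-t_i\|p_i\|\,\|\nabla_\Pi L(m,u_i')\|-\tfrac12\lambda(1+M)t_i^2\|p_i\|^2 .
$$

Since $\|p_i\|\le1/M$ for large $i$, it follows that

$$
t_i^{-2}\big(f(u_i)-f(\bar u)\big)\ge\Theta_M(t_i,u_i')-o(1).
$$

Taking lower limits and then letting $M\to\infty$, we obtain $\Theta(d)\le f''_C(d)$.

Now assume $(R)$, and let $c<f''_C(d)$ be real. There is $\varepsilon>0$ such that

$$
f(\bar u+tv)\ge f(\bar u)+ct^2\quad\text{if }\ 0<t\le\varepsilon,\ \ \|v-d\|\le3\varepsilon,\ \ \bar u+tv\in C. \tag{3.1}
$$

Put $N:=\kappa\big(\lambda(\|d\|+2\varepsilon)+1\big)/\varepsilon$, so that $N\ge\lambda\kappa$. We claim that, for small $t$,

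$$
f(u)+N\rho(u)\ge f(\bar u)+ct^2\quad\text{if }\ u=\bar u+tv\in\Gamma_0,\ \ \|v-d\|\le2\varepsilon. \tag{3.2}
$$

There are two cases.

* If $\operatorname{dist}(u,C)<\varepsilon t$, then (3.1) applies to almost nearest points of $C$. Hence $f(u)\ge f(\bar u)+ct^2-\lambda\operatorname{dist}(u,C)$, and (3.2) follows from $(R)$.
* If $\operatorname{dist}(u,C)\ge\varepsilon t$, then $\rho(u)\ge\varepsilon t/\kappa$. Consequently, $f(u)-f(\bar u)+N\rho(u)\ge t\ge ct^2$.

Let $M\ge\max\{1,N,1/\varepsilon\}$, and let $u=\bar u+tv\in\Gamma_0$ with $\|v-d\|\le\varepsilon$ and $t$ small. Inequality (3.2) holds at $u+p$ for every $p\in\Pi$ with $\|p\|\le t/M$. Moreover, $f+N\rho=\sup_{|m|\le N}L(m,\cdot)$, and $L$ is concave in $m$. Proposition 2.3 with $s=t/M$ therefore gives

$$
c\le\Theta_M(t,u)+\lambda(1+N)/M^2 .
$$

As $N$ does not depend on $M$, we conclude that $\Theta(d)\ge c$. This proves the equality. Finally, $f''_C\ge0$ at a local optimal solution. □

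Suppose now that $\Gamma_0=\bar u+\Pi$ and $d\in\Pi$. A *multiplier family of level $c$ for $d$* is a family $m_t\in\mathcal M(\bar u)$, defined for all small $t>0$, such that

$$
|m_t|=O(1),\qquad\|\nabla_\Pi L(m_t,\bar u)\|=O(t),\qquad L(m_t,\bar u+td)\ge f(\bar u)+ct^2 . \tag{3.3}
$$

**Theorem 3.5** *Assume $(H_1)$–$(H_3)$ with $\Gamma_0=\bar u+\Pi$, and assume $(R)$. Let $\bar u$ be a local optimal solution of $(P)$. Then every $d\in\Pi$ has a multiplier family of every real level $c<f''_C(d)$, and in particular of every negative level.*

*Proof* Choose $c'$ with $c<c'<f''_C(d)$, and take $\varepsilon$ and $N$ as in (3.2) for $c'$. Local optimality, $(R)$ and $N\ge\lambda\kappa$ imply that $f+N\rho\ge f(\bar u)$ on $\Gamma_0$ near $\bar u$.

Choose $\tau\ge\lambda(1+N)$ with $4\tau\varepsilon^2\ge c'$. For $|m|\le N$ and $v\in B:=\{v\in\Pi:\|v\|\le\|d\|+1\}$, put

$$
\Phi(m,v):=t^{-2}\big[L(m,\bar u+tv)-f(\bar u)\big]+\tau\|v-d\|^2 .
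$$

This function is convex in $v$. For small $t$ we have $\sup_m\Phi(m,v)\ge c'$ on $B$. Indeed, this follows from (3.2) if $\|v-d\|\le2\varepsilon$, and from the choice of $\tau$ otherwise.

By Lemma 2.2, there is $m_t$ with $|m_t|\le N$ and $\Phi(m_t,\cdot)\ge c$ on $B$. Taking $v=d$ gives the last relation in (3.3). If $\nabla_\Pi L(m_t,\bar u)\neq0$, take for $v$ the unit vector opposite to it. Since $L(m_t,\bar u)\le f(\bar u)$, we get

$$
t^{-1}\|\nabla_\Pi L(m_t,\bar u)\|\le\tfrac12\lambda(1+N)+\tau(1+\|d\|)^2-c .\qquad\square
$$

**Remark 3.6** In the definition of $\Theta_M$ and in (3.3), at most $\dim\Pi+n_2+3$ of the weights $\gamma_e,\nu_j$ need to be nonzero. This follows from Carathéodory's theorem for cones, since only one value of $\ell$, one gradient and the three sums in $|m|$ have to be preserved.

**Remark 3.7** By Theorem 3.4, the condition $\Theta(d)\ge0$ implies $f(u_i)\ge f(\bar u)-o(t_i^2)$ along every feasible sequence $u_i=\bar u+t_id+t_i^2w_i$ with convergent $(w_i)$. This inequality is all that the proof of [6, Theorem 3.6] needs from optimality. Example 5.2 shows that our condition is strictly stronger.

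## 4 Second order sufficient condition

**Theorem 4.1** *Assume $(H_1)$–$(H_3)$ at $\bar u\in C$. If*

$$
\Theta(d)>0\qquad\text{for all }d\in D\setminus\{0\}, \tag{4.1}
$$

*then quadratic growth holds at $\bar u$, so that $\bar u$ is a strict local optimal solution of $(P)$. If $(R)$ holds, then (4.1) is equivalent to quadratic growth, and*

$$
\liminf_{u\to\bar u,\ u\in C\setminus\{\bar u\}}\frac{f(u)-f(\bar u)}{\|u-\bar u\|^2}=\min_{\|d\|=1}\Theta(d).
$$

*Proof* By Theorem 3.4, condition (4.1) gives $f''_C>0$ on $D\setminus\{0\}$. Outside $D$ we have $f''_C=+\infty$. Hence the minimum in (2.1) is positive. Under $(R)$ we have $\Theta=f''_C$, and the remaining assertions follow from (2.1) and the homogeneity of $f''_C$. □

The cone $D$ need not be computed. Under $(R)$ we have $\Theta=+\infty$ outside $D$, so it can be replaced in (4.1) by any larger set without loss.

**Corollary 4.2** *Assume $(H_1)$–$(H_3)$ with $\Gamma_0=\bar u+\Pi$. If every $d\in D\setminus\{0\}$ has a multiplier family of positive level, then quadratic growth holds at $\bar u$. Under $(R)$, the converse is true.*

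*Proof* Note that $D\subset\Pi$. For a family of level $c$, Lemma 3.2 and (3.3) give a constant $M_0$ with $|m_t|\le M_0$ and $\|\nabla_\Pi L(m_t,\bar u+td)\|\le M_0t$. Thus $\Theta_M(t,\bar u+td)\ge c-M_0/M$ for large $M$, and $\Theta(d)\ge c$. Now apply Theorem 4.1. The converse follows from Theorem 3.5. □

The next example shows that (4.1) cannot be replaced by an equivalent condition on the derivatives of the data at the lower level solutions.

**Example 4.3** Let $n_1=3$, $n_2=1$, $\Gamma=\mathbb R^3\times[-1,1]$, $F(x,y)=\{y\}$ and $\bar u=0$. Put $\beta(z):=z\exp(-1/z^2)$ with $\beta(0):=0$. For $\theta>0$, let

$$
f=x_2-x_3^2,\qquad g(x,z)=x_1z+z^2\big(x_2+x_3\beta(z)+\theta\beta(z)^2\big).
$$

Then $S(0)=\{0\}$, and $(H_1)$–$(H_3)$ hold with $\Gamma_0=\Pi=\mathbb R^4$ and $J=\emptyset$. As in Proposition 3.3(3), the derivatives of $\ell$ in $x_1$ and $x_2$ bound the two sums in $|m|$ that involve $\gamma$. The derivative in $y$ then bounds $\mu$. So $(R)$ holds by Proposition 3.3(1).

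The range of $\beta$ on $[-1,1]$ is a neighborhood of $0$. Hence, near the origin,

$$
C=\{y=x_1=0,\ \ x_2\ge x_3^2/(4\theta)\}.
$$

Quadratic growth holds for $\theta<1/4$, while $\bar u$ is not locally optimal for $\theta>1/4$. However, the Taylor series of the data at $\bar u$ do not depend on $\theta$.

## 5 Application

We now evaluate $\Theta$ when the follower's minimizer is degenerate of finite order. Let $\Gamma=\mathbb R^{n_1}\times Y$ with $Y$ compact and $S(\bar x)=\{\bar y\}\subset\operatorname{int}Y$. Let $F(u)=h(u)+\mathbb R^l_+$ with $h(\bar u)=0$, where $l=0$ is allowed. Suppose that $f,h\in C^2$ and $g\in C^\infty$. By Proposition 3.1, we can take $\Gamma_0=\Pi=\mathbb R^n$ and $J=\emptyset$.

Let $\mathcal H_i$ be the space of forms of degree $i$ on $\mathbb R^{n_2}$. Denote by $g_i(u)\in\mathcal H_i$ the term of degree $i$ in the Taylor expansion of $e\mapsto g(x,y+e)$. We assume the following.

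$(A_1)$: For some $k\ge1$, we have $g_1(\bar u)=\dots=g_{2k+1}(\bar u)=0$, and $q:=g_{2k+2}(\bar u)$ is positive definite.

$(A_2)$: The mapping $\Psi:=(h,g_1,g_2)$ has a surjective derivative at $\bar u$.

$(A_3)$: There are $\bar\mu\in\mathbb R^l$ with positive components and linear functionals $\eta$ on $\mathcal H_1$ and $\Sigma$ on $\mathcal H_2$ such that

$$
L_0:=f+\langle\bar\mu,h\rangle-\eta(g_1)-\Sigma(g_2)
$$

satisfies $\nabla L_0(\bar u)=0$. Moreover, $\Sigma$ is positive on every nonzero nonnegative quadratic form.

Put $T:=\ker\nabla\Psi(\bar u)$ and $b_j(v):=\nabla g_{j+2}(\bar u)v\in\mathcal H_{j+2}$ for $1\le j\le k$. For $1\le j<k$, let

$$
W_j:=\{b_j(v):\ v\in T,\ b_1(v)=\dots=b_{j-1}(v)=0\},
$$

and set $W:=W_1\oplus\dots\oplus W_{k-1}$. Let $j^*$ be the least $j<k$ for which $W_j$ contains a nonzero nonnegative form, and put $j^*:=k$ if there is no such $j$.

$(A_4)$: If $j^*<k$, then $W_{j^*}$ contains a positive definite form.

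Condition $(A_4)$ is automatic if $n_2=1$ or $k\le2$. For $d\in T$, put $\omega(d):=+\infty$ if $b_j(d)\ne0$ for some $j<j^*$. Otherwise, define $\omega(d)$ as follows.

* If $j^*=k$, then
$$
\omega(d):=\inf\{\Sigma(A):\ A\in\mathcal H_2,\ w\in W,\ A+w+b_k(d)+q\ge0\text{ on }\mathbb R^{n_2}\}. \tag{5.1}
$$
* If $j^*<k$, then $\omega(d):=0$ when the form $b_{j^*}(d)$ is nonnegative, and $\omega(d):=+\infty$ when it is not.

**Theorem 5.1** *In the setting of this section, assume $(A_1)$–$(A_4)$ and let $\delta$ be small. Then $(R)$ holds, $\Theta(d)=+\infty$ for $d\notin T$, and*

$$
\Theta(d)=\tfrac12\nabla^2L_0(\bar u)(d,d)+\omega(d)\qquad\text{for }d\in T .
$$

*This expression is nonnegative on $T$ if $\bar u$ is locally optimal. It is positive on $T\setminus\{0\}$ if and only if quadratic growth holds at $\bar u$.*

*Proof* *Step 1: regularity.* Up to an error $O((\delta+\|u-\bar u\|)|m|)$, the gradient $\nabla\ell(m,u)$ is the image under $\nabla\Psi(\bar u)^*$ of the functional

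$$
(a,A_1,A_2)\mapsto\langle\mu,a\rangle-A_1\Big(\sum_e\gamma_ee\Big)-\sum_e\gamma_eA_2(e)
$$

on $\mathbb R^l\times\mathcal H_1\times\mathcal H_2$. The norm of this functional is at least a positive constant times $|m|$; for the last component, take $A_2=\|\cdot\|^2$. By $(A_2)$ and Proposition 3.3(1), condition $(R)$ holds for small $\delta$. In view of Theorems 3.4 and 4.1, it remains to compute $f''_C$.

*Step 2: two expansions.* On $C$ near $\bar u$ we have $h\le0$, $g_1=0$ and $g_2\ge0$. Hence $f''_C(d)=\frac12\nabla^2L_0(\bar u)(d,d)+\tilde\omega(d)$, where

$$
\tilde\omega(d):=\liminf_{\substack{t\searrow0,\ v\to d\\ u=\bar u+tv\in C}}t^{-2}\big[\Sigma(g_2(u))-\langle\bar\mu,h(u)\rangle\big]\ge0 .
$$

The function $\tilde\omega$ is lower semicontinuous.

Suppose that $u=\bar u+tv+O(t^2)$ with $v$ bounded, and that $g_1(u)=0$. Then, for small $t$ and $e$,

$$
\begin{gathered}
g(x,y+e)-g(u)=g_2(u)(e)+t\sum_{j=1}^kb_j(v)(e)+q(e)+r,\\
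|r|\le c_0\|e\|\big(t^2\|e\|^2+\|e\|^{2k+2}\big).
\end{gathered}\tag{5.2}
$$

Indeed, Taylor's formula and $(A_1)$ give $r=O(t^2\|e\|^3+t\|e\|^{k+3}+\|e\|^{2k+3})$, and the middle term is the geometric mean of the other two.

*Step 3: the lower estimate.* Suppose that $\tilde\omega(d)<+\infty$, and take a feasible sequence realizing it. We omit its index. By $(A_3)$ we have $\Psi(u)=O(t^2)$. Passing to a subsequence, we may assume that $t^{-2}g_2(u)\to A$, with $\Sigma(A)\le\tilde\omega(d)$. Also $\nabla\Psi(\bar u)(u-\bar u)=O(t^2)$, so that $u=\bar u+tv+O(t^2)$ with $v\in T$ and $v\to d$. In particular, $d\in T$.

Put $w^t:=\sum_{j<k}t^{j/k-1}b_j(v)$. Insert $e=t^{1/k}\xi$ in (5.2) and divide by $t^{2+2/k}$. For every fixed $\xi$, we obtain

$$
A(\xi)+w^t(\xi)+b_k(d)(\xi)+q(\xi)\ge-o(1). \tag{5.3}
$$

For $j<k$, the linear map $T\to\mathcal H_{j+2}/W_j$ induced by $b_j$ vanishes on the common kernel of $b_1,\dots,b_{j-1}$. Therefore $\operatorname{dist}(b_j(v),W_j)=O(\sum_{i<j}\|b_i(v)\|)$ on $T$, and consequently

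$$
\operatorname{dist}(w^t,W)=O(t^{1/k}\|w^t\|). \tag{5.4}
$$

Suppose that $\|w^t\|\to\infty$ along a subsequence. By (5.3) and (5.4), every cluster point $\pi$ of $w^t/\|w^t\|$ along it is a nonzero nonnegative polynomial in $W$. The lowest nonzero homogeneous part of $\pi$ is nonnegative. Writing $\pi_j$ for the component of $\pi$ in $W_j$, we deduce that

$$
j^*<k\quad\text{and}\quad\pi_j=0\ \text{ for all }j<j^*. \tag{5.5}
$$

We distinguish two cases.

* Let $j^*=k$. By (5.5), $w^t$ is bounded, so $b_j(d)=0$ for $j<k$. By (5.3) and (5.4), a cluster point $w$ of $w^t$ makes $(A,w)$ admissible in (5.1). Thus $\omega(d)\le\tilde\omega(d)$.
* Let $j^*<k$. If $b_j(d)=0$ for all $j\le j^*$, then $\omega(d)=0$. Otherwise, let $j\le j^*$ be the first index with $b_j(d)\ne0$. Then $\|w^t\|\to\infty$, $\pi_i=0$ for $i>j$, and $\pi_j$ is a nonnegative multiple of $b_j(d)$. Since $\pi\neq0$, (5.5) forces $j=j^*$, and $\pi$ is a positive multiple of $b_{j^*}(d)$. Again $\omega(d)=0\le\tilde\omega(d)$.

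*Step 4: the upper estimate.* Let $v_t\in T$ be bounded, $A\in\mathcal H_2$ and $\varepsilon>0$. By $(A_2)$ and the inverse function theorem, there are points

$$
u_t=\bar u+tv_t+O(t^2)\quad\text{with}\quad\Psi(u_t)=\big(0,\,0,\,t^2(A+\varepsilon\|\cdot\|^2)\big). \tag{5.6}
$$

The sets $S(x_t)$ are nonempty and converge to $\{\bar y\}$. Hence $u_t\in C$ for small $t$, provided that the expression in (5.2) is nonnegative on a ball $\|e\|\le r_0$ with $r_0>0$ independent of $t$.

Suppose first that $j^*=k$, that $d\in T$ satisfies $b_j(d)=0$ for $j<k$, and that $(A,w)$ is admissible in (5.1). Write $w=\sum_{j<k}b_j(v^j)$, where $v^j\in T$ and $b_i(v^j)=0$ for $i<j$. Take

$$
v_t:=d+\sum_{j<k}t^{1-j/k}v^j .
$$

Then $v_t\to d$ and $\sum_{j\le k}t^{j/k-1}b_j(v_t)\to w+b_k(d)$. The polynomial $A+w+b_k(d)+q$ is nonnegative, and its leading form $q$ is positive definite. So there is $\varepsilon'>0$ such that, for all $\xi$,

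$$
(A+w+b_k(d)+q)(\xi)+\varepsilon\|\xi\|^2\ge\varepsilon'\big(\|\xi\|^2+\|\xi\|^{2k+2}\big).
$$

With $e=t^{1/k}\xi$, formula (5.2) gives

$$
g(x_t,y_t+e)-g(u_t)\ge\big(\varepsilon'-o(1)-c_0\|e\|\big)\big(t^2\|e\|^2+\|e\|^{2k+2}\big),
$$

where the term $o(1)$ does not depend on $e$. Thus $u_t\in C$ for small $t$, and $\tilde\omega(d)\le\Sigma(A)+\varepsilon\Sigma(\|\cdot\|^2)$. It follows that $\tilde\omega(d)\le\omega(d)$.

Suppose now that $j^*<k$ and $\omega(d)=0$. By $(A_4)$, there is $v^*\in T$ such that $b_i(v^*)=0$ for $i<j^*$ and $b_{j^*}(v^*)$ is positive definite. Use (5.6) with $A=0$ and $v_t=d+\varepsilon v^*$. The lowest homogeneous part of $\sum_jb_j(d+\varepsilon v^*)$ is positive definite, so this polynomial is nonnegative near $0$. By (5.2), $u_t\in C$ for small $t$. Hence $\tilde\omega(d+\varepsilon v^*)\le\varepsilon\Sigma(\|\cdot\|^2)$, and lower semicontinuity gives $\tilde\omega(d)=0$. □

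The free polynomial $w$ in (5.1) comes from corrections of the orders $t^{2-j/k}$. These lie strictly between $t$ and $t^2$, so second order contingent sets do not see them.

**Example 5.2** Let $n_1=4$, $n_2=1$, $Y=[-1,1]$, $l=0$, $\bar u=0$, and

$$
f=x_2+y^2-\theta x_4^2,\qquad g(x,z)=z^8+x_4z^5+x_3z^3+x_2z^2+x_1z .
$$

Write $d=(d_1,\dots,d_5)$, where $d_5$ is the $y$-component. Conditions $(A_1)$–$(A_4)$ hold with $k=j^*=3$, $T=\{d_1=d_2=0\}$ and $L_0=y^2-\theta x_4^2-3x_3y+O(\|u\|^4)$. Moreover,

$$
b_1(d)=d_3\xi^3,\qquad b_2(d)=0,\qquad b_3(d)=d_4\xi^5 .
$$

For $d\in T$ with $d_3=0$, formula (5.1) becomes

$$
\omega(d)=\inf\{A:\ A,w\in\mathbb R,\ \ A+w\xi+d_4\xi^3+\xi^6\ge0\text{ on }\mathbb R\}.
$$

Put $d_4=10a^3$. The identity

$$
5a^6-12a^5\xi+10a^3\xi^3+\xi^6=(\xi^2+a\xi-a^2)^2(\xi^2-2a\xi+5a^2) \tag{5.7}
$$

shows that $A=5a^6$ is admissible. For any admissible pair $(A,w)$, the affine function $(A-5a^6)+(w+12a^5)\xi$ is nonnegative at the roots $a(-1\pm\sqrt5)/2$ of (5.7). As $0$ lies between these roots, $A\ge5a^6$. Hence $\omega(d)=d_4^2/20$, and

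$$
\Theta(d)=\begin{cases}d_5^2+\big(\tfrac1{20}-\theta\big)d_4^2,&d_1=d_2=d_3=0,\\ +\infty,&\text{otherwise}.\end{cases}
$$

Thus quadratic growth holds exactly for $\theta<1/20$. For $\theta>1/20$ the origin is not locally optimal. Indeed, by (5.7) the points $(0,5a^6,-12a^5,10a^3,0)$ are feasible, and $f=5(1-20\theta)a^6$ there.

We compare this with the earlier conditions.

* Let $1/20<\theta<1/4$, and consider a feasible sequence $u=td+O(t^2)$ with $d\ne0$. If $f(u)/t^2$ is bounded above, then $d_1=d_2=d_3=0$. Step 3 then applies with $v=d$ and $w^t=0$, and gives $A\ge d_4^2/4$. So in all cases $\liminf f(u)/t^2>0$. The parabolic test underlying [6, Theorem 3.6] is therefore passed strictly, although $\bar u$ is not optimal.
* Let $0\le\theta<1/20$. The first hypothesis of [6, Theorem 4.2] concerns a set of directions that contains a ball around $0$, so it forces the Lagrangian to have zero gradient. This is impossible, since $\nabla(g-V)(\bar u)=0$ and $\nabla f(\bar u)\ne0$. Partial calmness fails for the same reason. Criteria that yield quadratic growth of $\max\{f-f(\bar u),g-V\}$, such as the second order criterion of [13], fail as well, because this function is $O(t^{8/3})$ at $(0,0,0,t,0)$.

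## 6 Conclusion

For optimistic bilevel problems satisfying $(H_1)$–$(H_3)$, we have constructed a Lagrangian from finite differences of the follower's objective. Under the error bound $(R)$, it reproduces the lower second order derivative of the leader's objective on the feasible set. The resulting necessary and sufficient conditions differ only in the strictness of one inequality, without convexity, uniqueness or stability of the lower level solution. Under the assumptions of Sect. 5, the curvature term is given by a sign test or by a minimization over nonnegative polynomials. An explicit evaluation for singular $\Sigma$, without $(A_4)$, or for several interacting degenerate minimizers is not obtained here.
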